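# Exact Scaling Laws of Affine Hierarchical Models in Dynamical Systems Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of a family of dynamical systems (DS) can extrapolate far in a control parameter $p$ only if its fixed points and their Jacobians grow at the correct rates, say $p^m$ and $p^n$. Trede et al. recently argued that a generic single-layer network whose weights are affine in one latent feature cannot match both rates when $m\neq n$. We determine exactly which pairs $(m,n)$ with $n>0$ generic models can match, at every depth $d$ and for a class of activations that includes tanh, sigmoid, ReLU, ELU and GELU. Neural ODEs admit only $m=0$. Recurrent networks admit an explicit list of ratios $m/n=q/d$, always at unstable fixed points. Every listed pair occurs on an open set of weights. The classification strengthens the earlier obstruction in continuous time and corrects it in discrete time. We also derive a sharp rate for the extrapolation error and prove that two split features remove the obstruction for Neural ODEs with hidden layers.

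## 1 Introduction

Dynamical systems reconstruction (DSR) learns generative models of a DS from time series. Hierarchical DSR treats a whole family at once, by making the network weights affine functions of a few system-specific features [2, 3]. Moving these features beyond their training range offers a route to out-of-domain (OOD) prediction [4]. This raises the question of what such a network can do when a feature becomes large.

Trede, Doll, Weber and Durstewitz [1] identified an obstruction, which they call *asymptotic entanglement*. Suppose a fixed point (FP) of the true system has norm $\Theta(p^m)$ and its Jacobian has norm $\Theta(p^n)$. Their Theorem 1 asserts that a generic single-layer model with one feature $l$ cannot reproduce both laws if $m\ne n$. The proof concerns $m\neq0$, a diverging feature, and bounded or ReLU-like activations. For bounded activations it derives an $O(\ln|l|)$ bound on the FP from the estimate $\|J^{-1}\|=O(1/|l|)$, which can fail when units saturate. The meaning of "generic" and the case $m=n$ are left open.

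We replace this obstruction by an exact classification (Theorem 1), with no assumption on $J^{-1}$. There are three main findings.

1. Generic Neural ODEs of any depth keep all FPs bounded as $|l|\to\infty$. This excludes $m=n>0$ as well, and forces a vector-field error of order at least $p^{n/d}$.
2. In a generic recurrent neural network (RNN), FPs grow like integer powers $|l|^q$, and the tails of the activations determine which powers occur. The conclusion of [1] holds for one layer but fails with a hidden layer.
3. Additional dense features help only along exceptional directions. A form of the feature splitting proposed in [1] yields stable equilibria with all exponents $m\ge0$, $n>0$.

## 2 Related Work

**Extrapolation in parameterized DS families.** The closest work is [1], from which we take the problem, the model class and the idea of feature splitting. Its Appx. B also considers one hidden layer, and bounds the FPs of smooth Neural ODEs using an unproved lower bound on the smallest singular value of $J$. Chen and Inubushi [5] bound the error of linearly extrapolated reservoir readouts on bounded parameter intervals. Zhang [6] studies approximation rates under affine latent parameterizations.

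**Strongly coupled networks.** That large inputs must cancel at unsaturated units is the principle behind balanced networks [7]. Baker et al. [8] describe states in which balanced units coexist with strongly inhibited ones. For steep regulatory networks, Snoussi and Thomas [9] relate the variables at threshold in a steady state to feedback loops. Our division of units into balanced and dead ones follows these ideas. We combine it with a dimension count that follows signals across the different scales of a deep network.

## 3 Background and problem setup

### 3.1 Target families

As in [1], the target is a family $\dot x=f_0(x)+pf_1(x)$ on $\mathbb R^M$ with a FP satisfying $\|x^*(p)\|=\Theta(p^m)$ and $\|J_{\rm true}(x^*(p),p)\|=\Theta(p^n)$ as $p\to\infty$. The pair $(m,n)$ is $(\frac12,1)$ for the pitchfork $\dot x=px-x^3$. It is $(1,\frac12)$ for the nonzero FPs of Lorenz-63 and $(1,1)$ for the uniform FP of Lorenz-96.

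### 3.2 Deep hierarchical models with affine feature maps

Fix a depth $d\ge1$ and widths $N_0=N_d=M$ and $N_1,\dots,N_{d-1}\ge M$. The network $G_\theta$ is defined by
$$u_0=z,\qquad y_k=\psi_k(u_k),\qquad u_{k+1}=W_{k+1}y_k+h_{k+1},\qquad G_\theta(z)=u_d,\tag{1}$$
with element-wise activations $\psi_0,\dots,\psi_{d-1}$. It gives a **Neural ODE** $\dot z=G_\theta(z)$, whose FPs solve $G_\theta(z)=0$, and an **RNN** $z_{t+1}=G_\theta(z_t)$, whose FPs solve $G_\theta(z)=z$. Theorem 1 of [1] concerns $d=1$. The usual networks with hidden layers have $\psi_0=\mathrm{id}$.

The vector $\theta$ of all weights and biases depends on the feature through
$$\theta=\theta_c+l\,\theta_v,\qquad l=g(p).\tag{2}$$

**Definition 1 (Standard activation).** A nonconstant Lipschitz function $\psi$ is *standard* if it is $C^1$ outside finitely many kinks, has finitely many critical values, and each of its two tails $u\to\pm\infty$ is either

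- *linear*: $\psi'(u)$ tends to a nonzero slope, or
- *flat*: $\psi(u)$ has a finite limit and $\psi'(u)=O(1/|u|)$.

At a kink, $\psi'$ may be given any fixed value.

Examples are the identity, tanh, sigmoid, arctan, ReLU, leaky ReLU, ELU, softplus, GELU and SiLU. These include every activation named in [1]. Activations are standard unless stated otherwise. With $D_k=\operatorname{diag}\psi_k'(u_k)$, the Jacobian satisfies
$$J=W_dD_{d-1}W_{d-1}\cdots W_1D_0,\qquad \|J\|\le C\|\theta\|^d.\tag{3}$$

**Definition 2 (Realized scaling law).** A model $(\theta_c,\theta_v)$ *realizes* $(m,n)$ if there are a function $g$ and, for all large $p$, FPs $z^*(p)$ at $l=g(p)$ with $\|z^*(p)\|=\Theta(p^m)$ and $\|J(z^*(p))\|=\Theta(p^n)$. Neither $g$ nor $z^*$ has to be continuous.

We call a direction $v$ in weight space **generic** if $P(v)\neq0$. Here $P$ is an explicit nonzero polynomial that depends only on the architecture (Appx. A.1). Generic directions form an open set of full measure, invariant under nonzero scaling. No condition is placed on $\theta_c$.

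## 4 Structural analysis of deep affine hierarchical models

### 4.1 Scaling laws available to a single feature

Let $\mathcal K$ consist of $0$ and of every $q\in\{1,\dots,d\}$ such that $\psi_{d-q}$ has a flat tail and each of $\psi_{d-q+1},\dots,\psi_{d-1}$ has a linear tail.

**Theorem 1 (Exact form of asymptotic entanglement).** *Let $m\in\mathbb R$ and $n>0$. Call $(m,n)$ admissible for the Neural ODE if $m=0$, and admissible for the RNN if $dm/n\in\mathcal K$.*

*(a) If $\theta_v$ is generic, then for every $\theta_c$ the model can realize $(m,n)$ only if this pair is admissible. For the RNN, the realizing FPs are linearly unstable for all large $p$.*

*(b) Let $M\ge2$. Each admissible pair is realized for all $\theta_c$ and all $\theta_v$ in a nonempty open set, with $g(p)=p^{n/d}$.*

*Proof sketch (Full proof in Appx. B.3.)* Eq. 3 forces the feature to diverge, so (a) follows from Theorems 2 and 3 below. For (b), we prescribe which units saturate and obtain a FP from sign conditions that survive perturbation of the weights.

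For common architectures the classification is as follows.

| Model | Admissible ratios $m/n$ |
|---|---|
| Neural ODE, any depth | $0$ |
| RNN, $d=1$, tanh or ReLU | $0,\ 1$ |
| RNN, $\psi_0=\mathrm{id}$, tanh or sigmoid hidden layers | $0,\ 1/d$ |
| RNN, $\psi_0=\mathrm{id}$, ReLU, ELU or GELU hidden layers | $0,\ 1/d,\ \dots,\ (d-1)/d$ |
| RNN, leaky ReLU | $0$ |

For $d=1$, part (a) gives $m\in\{0,n\}$. This proves the assertion of [1, Theorem 1] for standard activations in the range $m\neq0$, $n>0$. In continuous time, part (a) also excludes the Lorenz-96 law $(1,1)$. The Lorenz-63 law is excluded for both model classes at every depth.

Part (b) shows that the logarithmic and constant FP bounds of [1] fail for single-layer RNNs, whose FPs can grow linearly in $l$. It also shows that an open set of ReLU RNNs with one hidden layer realizes $(\frac12,1)$, contrary to the extension claimed in [1, Appx. B].

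### 4.2 Confinement of fixed points in continuous time

The next two theorems hold uniformly in a cone around a generic direction $v$, namely for all $s$ and $\theta$ with
$$s\ge R,\qquad \|\theta/s-v\|\le 1/R.\tag{4}$$
Under Eq. 2, this holds with $s=|l|$ and $v=\operatorname{sign}(l)\theta_v$ once $|l|\ge R(1+\|\theta_c\|)$.

**Theorem 2 (Confinement).** *For generic $v$ there is $R\geq 1$ such that Eq. 4 implies*
$$\|G_\theta(z)\|\ge s/R\qquad\text{whenever }\|z\|\notin[1/R,R].$$

*Proof sketch (Full proof in Appx. B.1.)* Suppose $z$ tends to zero or infinity. After appending a constant coordinate and normalizing, the activity of some layer approaches one of finitely many subspaces of dimension at most $M$. We can choose this layer so that every later layer has at least $M$ unsaturated units. Generic weights then transmit the subspace injectively, so the output cannot cancel.

**Corollary 2.1 (Rate of the extrapolation error).** *Let the target have $m\ne0$ and $n>0$. Suppose a Neural ODE with generic $\theta_v$ satisfies $\sup_z\|J(z)\|=\Omega(p^n)$ at $l=g(p)$. Then its vector-field error at the true FP is*
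$$\|G_\theta(x^*(p))\|=\Omega(p^{n/d}).$$
*If $m>0$, every model FP lies at distance $(1+o(1))\|x^*(p)\|$ from $x^*(p)$. The exponent $n/d$ is optimal when $\psi_{d-1}$ is bounded and $M\ge2$.*

*Proof.* Eq. 3 gives $|l|=\Omega(p^{n/d})$, and Theorem 2 gives both estimates. If $\psi_{d-1}$ is bounded, then $\sup_z\|G_\theta(z)\|=O(|l|)$. The models of Theorem 1(b) therefore attain the rate. $\square$

Confinement from above extends to activations of any polynomial degree.

**Proposition 1 (Activations with power-law tails).** (Proof in Appx. B.4.) *Suppose only that each $\psi_k$ is continuous, and that each tail either converges or is asymptotic to some $a|u|^\alpha$ with $a\ne0$, $\alpha>0$. For all $v$ outside a closed null set there is $R$ such that Eq. 4 and $\|z\|>R$ imply $\|G_\theta(z)\|\ge s/R$. Hence almost no such Neural ODE realizes any $m>0$ with a diverging feature.*

### 4.3 Integer growth exponents in discrete time

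**Theorem 3 (Structure of RNN fixed points).** *For generic $v$ there is $R\geq 1$ such that, under Eq. 4, every solution of $G_\theta(z)=z$ satisfies*
$$s^q/R\le\|z\|\le Rs^q\qquad\text{for some }q\in\mathcal K.$$
*Moreover, either $\|J(z)\|\le R$, or both the norm and the spectral radius of $J(z)$ lie in $[s^d/R,\,Rs^d]$.*

*Proof sketch (Full proof in Appx. B.2.)* At a FP the layers form a cycle. A layer with the fewest unsaturated units has bounded activity, since a diverging signal would return to it amplified by $s^d$. Each later layer gains one factor of $s$ until the next such bottleneck. Thus $q$ is the distance from the last bottleneck to the output. If the bottlenecks are fully saturated, $J$ is bounded. Otherwise the limit of $J/s^d$ has a nonzero eigenvalue.

The discrete-time experiments of [1] use the shallow piecewise-linear RNN [10], which has an additional diagonal term. This term restores confinement.

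**Proposition 2 (RNNs with a diagonal term).** (Proof in Appx. B.5.) *Let $d=2$ and $\psi_0=\mathrm{id}$, and consider $z_{t+1}=(A_c+lA_v)z_t+G_\theta(z_t)$ with diagonal $A_c,A_v$. For $(A_v,\theta_v)$ outside a proper algebraic set, all FPs stay bounded as $|l|\to\infty$. Hence no pair with $m,n>0$ is realized.*

### 4.4 Models with several features

**Proposition 3 (Dense features).** *Let $\theta=\theta_c+\sum_{i=1}^L g_i(p)\theta_{v,i}$ realize $(m,n)$ with $n>0$. Suppose that, as $p\to\infty$, $g(p)/\|g(p)\|$ has an accumulation point $\omega$ for which $\sum_i\omega_i\theta_{v,i}$ is generic. Then $(m,n)$ is admissible.*

*Proof.* Eq. 3 gives $s=\|g(p)\|\to\infty$. Along a sequence of values of $p$, we have $\theta/s\to\sum_i\omega_i\theta_{v,i}$. Along it, Theorem 2 gives $m=0$ for the Neural ODE. For the RNN, Theorem 3 gives $s=\Theta(p^{n/d})$, and then $m=qn/d$ for some $q\in\mathcal K$. $\square$

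In particular, if every $\theta_{v,i}$ is generic and the features follow power laws with distinct exponents, then $L$ features give no more scaling laws than one.

**Solution: Feature splitting.** Following [1], let a positional feature $l_{\rm pos}$ drive one bias vector, and let a dynamical feature $l_{\rm dyn}$ drive all other parameters. We attach $l_{\rm pos}$ to the bias $h_1$ of the first hidden layer.

**Proposition 4 (Two split features suffice).** (Proof in Appx. B.6.) *Let $d\ge2$ and $\psi_0=\mathrm{id}$, and let $\psi_1$ have a flat tail. There is a nonempty open set of $\theta_v$ such that, for all $\theta_c$, $m\ge0$ and $n>0$, the split Neural ODE with*
$$l_{\rm dyn}=p^{n/d},\qquad l_{\rm pos}=p^{m+n/d}$$
*realizes $(m,n)$ at asymptotically stable FPs.*

## 5 Conclusions

For generic feature-coupling weights, the architecture determines which joint growth laws of FPs and Jacobians are possible. Depth adds no new law in continuous time. In discrete time it adds finitely many ratios $m/n$, all at unstable FPs. Splitting off a second feature gives Neural ODEs every law with $m\ge0$ and $n>0$.

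**Limitations.** Theorem 1(a) fails without genericity, for $n=0$, and for superlinear activations (Appx. C). In particular, sparse couplings such as those encouraged in [1] need not be generic. The constants $R$ come from compactness and are not explicit. The results describe what models can represent, and do not say what training will find.

## A Generic directions and limit patterns

### A.1 The polynomial $P$

Write $v=(\hat V_1,\dots,\hat V_d)$, where $\hat V_k=[V_k\ \ b_k]$ is the block corresponding to $[W_k\ \ h_k]$. In this subsection, layer indices are read modulo $d$.

Let $\Sigma$ be the finite set consisting of $\psi_0(0)$ and of all critical values, values at kinks and finite tail limits of the activations. A *mask* is a diagonal matrix whose diagonal entries are $0$, $1$ or slopes of linear tails. A *start space* of layer $j$ is a subspace of $\mathbb R^{N_j+1}$ of one of the forms
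$$\mathbb R^T\times\{0\}\qquad\text{or}\qquad(\mathbb R^T\times\{0\})+\mathbb R(c,1).\tag{5}$$
Here $\mathbb R^T$ is the space of vectors supported on a set $T$ of units, $c_i=0$ for $i\in T$, and $c_i\in\Sigma$ for $i\notin T$.

Given masks $\Lambda_{j+1},\Lambda_{j+2},\dots$, put
$$\Pi_{j,j+1}=\hat V_{j+1},\qquad \Pi_{j,k+1}=V_{k+1}\Lambda_k\Pi_{j,k}.$$
A *test map* is the restriction to a start space $E$ of layer $j$ of a map
$$x\mapsto(\Lambda\Pi_{j,k}x,\ \Lambda'\Pi_{j,k'}x),\qquad j<k\le k'\le j+d,\tag{6}$$
where $\Lambda,\Lambda'$ are further masks. There are finitely many test maps, and their Gram determinants are polynomials in $v$. Let $P$ be the product of those that are not identically zero.

A test map that is injective for some $v$ is thus injective for every generic $v$. Rescaling $v$ does not change the kernel of a test map, so it preserves genericity.

**Lemma 1.** *Let $v$ be generic.*

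*(i) If $\Lambda_{j+1},\dots,\Lambda_{k-1}$ and $\Lambda$ have rank at least $\dim E$, then $\Lambda\Pi_{j,k}$ is injective on $E$.*

*(ii) Let $\dim E=r+1$ and $k<k'$. If $\Lambda_{j+1},\dots,\Lambda_{k'-1}$ have rank at least $r+1$, $\Lambda$ has rank $1$ and $\Lambda'$ has rank $r$, then the map in Eq. 6 is injective on $E$.*

*Proof.* It suffices to find one $v$ in each case. At most $d$ consecutive blocks occur, so they can be chosen independently.

For (i), take $\Lambda'=0$. Choose each block to map the current image of $E$ injectively into the coordinates on which the next mask is nonzero.

For (ii), choose the blocks up to $k$ so that, on $E$, the map $\Lambda_k\Pi_{j,k}$ is injective and $\Lambda\Pi_{j,k}$ is nonzero. Each requirement is the nonvanishing of a nonzero polynomial, so both can be met. The kernel $E'$ of $\Lambda\Pi_{j,k}$ in $E$ has dimension $r$. Choose the remaining blocks as in (i), so that $\Lambda'\Pi_{j,k'}$ is injective on $E'$. $\square$

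### A.2 Limit patterns

Fix a generic $v$. Consider a sequence of triples $(s,\theta,z)$ with $s\to\infty$ and $\theta/s\to v$. We write $a\asymp b$ if $a=\Theta(b)$ along the sequence. For $0\le k<d$, put $\rho_k=\|(y_k,1)\|\ge1$. Pass to a subsequence on which every preactivation $u_{k,i}$ converges in $[-\infty,\infty]$ and
$$(y_k,1)/\rho_k\to\xi_k,\qquad D_k\to\bar D_k.$$

Each unit is then of one of three types.

- It is *dead* if its output tends to a point of $\Sigma$.
- It is *linear* if its output diverges. Its preactivation then diverges along a linear tail, and both $y_{k,i}/u_{k,i}$ and $\psi_k'(u_{k,i})$ tend to the slope of that tail.
- It is *balanced* otherwise. Its preactivation then has a finite limit that is neither a kink nor a critical point, so $(\bar D_k)_{ii}\ne0$.

Let $T_k$ be the set of linear and balanced units of layer $k$, and let $r_k=|T_k|$. Let $\Lambda_k$ be the mask with entry $0$ at dead units, $1$ at balanced units and the slope at linear units. It has rank $r_k$.

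Let $E_k^0$ and $E_k$ be the two spaces of Eq. 5 for $T=T_k$, with $c$ listing the limits of the dead units. Their dimensions are $r_k$ and $r_k+1$. We always have $\xi_k\in E_k$, and $\xi_k\in E_k^0$ if $\rho_k\to\infty$.

Eq. 1 gives
$$\frac{u_k}{s\rho_{k-1}}\to\eta_k:=\hat V_k\xi_{k-1},\qquad \frac{(y_k,1)}{s\rho_{k-1}}\to(\Lambda_k\eta_k,0).\tag{7}$$
The first limit holds for $1\le k\le d$. It shows that $\eta_{k,i}=0$ at balanced units. The second limit follows unit by unit for $1\le k<d$. If the points $z$ are FPs of the RNN, then $u_d=u_0$, and both limits hold for all $k$ modulo $d$.

**Lemma 2 (Propagation).** *Let $E\in\{E_j^0,E_j\}$ contain $\xi_j$. Let $j<k\le d$, or $j<k\le j+d$ for FPs of the RNN. Suppose $r_{j+1},\dots,r_{k-1}\ge\dim E$. Then*

1. *$\rho_{k-1}\asymp s^{k-1-j}\rho_j$;*
2. *$\eta_k$ is a positive multiple of $\Pi_{j,k}\xi_j$;*
3. *fewer than $\dim E$ coordinates of $\eta_k$ vanish.*

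*Proof.* Claim 2 implies claim 3: apply Lemma 1(i) with $\Lambda$ the projection onto any $\dim E$ coordinates, and use $\xi_j\ne0$.

Claims 1 and 2 are immediate for $k=j+1$. Suppose they hold at $k$ and that $r_k\ge\dim E$. By claim 3, $\Lambda_k\eta_k\ne0$. Eq. 7 then shows that $\rho_k\asymp s\rho_{k-1}$ and that $\xi_k$ is a positive multiple of $(\Lambda_k\eta_k,0)$. This gives claims 1 and 2 at $k+1$. $\square$

## B Proofs

### B.1 Proof of Theorem 2

*Proof.* If no $R$ works, there is a sequence as in Appx. A.2 with $G_\theta(z)/s\to0$ and either $z\to0$ or $\|z\|\to\infty$. We choose a layer $j$ and a space $E\ni\xi_j$ as follows.

If $r_k<M$ for some $0\le k<d$, let $j$ be the largest such $k$ and take $E=E_j$.

Otherwise $r_0=M$, so no unit of layer $0$ is dead. Since $\psi_0(0)\in\Sigma$, this excludes $z\to0$. Hence some coordinate of $z$ diverges, and its unit must be linear. Thus $\rho_0\to\infty$, and we take $j=0$ and $E=E_0^0$.

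In both cases $\dim E\le M$ and $r_{j+1},\dots,r_{d-1}\ge M$. By Lemma 2, $\eta_d\in\mathbb R^M$ is nonzero. Therefore $\|G_\theta(z)\|\asymp s\rho_{d-1}\ge s$, a contradiction. $\square$

### B.2 Proof of Theorem 3

*Proof.* If no $R$ works, counterexamples for $R=1,2,\dots$ yield a sequence of FPs as in Appx. A.2. It suffices to prove the conclusions, with some fixed constant, for all late terms of such a sequence.

Read layer indices modulo $d$. Let $r=\min_k r_k\le M$, and call layer $j$ a *bottleneck* if $r_j=r$. Below, $j<j'$ denote consecutive bottlenecks on the cycle, with $j'=j+d$ if there is only one.

**Step 1: Bottlenecks have bounded activity.** Suppose $\rho_j\to\infty$ at a bottleneck. Then $\xi_j\in E_j^0$, which has dimension $r$. Lemma 2 with $k=j+d$ gives $\rho_{j+d-1}\asymp s^{d-1}\rho_j$ and $\Lambda_j\eta_{j+d}\ne0$. Eq. 7 then gives $\rho_j\asymp s^d\rho_j$, which is impossible. Hence $\rho_j\asymp1$, and all $r$ units of $T_j$ are balanced.

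**Step 2: Dead units of bottlenecks are saturated.** Apply Lemma 2 from $j$ to $j'$ with $E=E_j$. At most $r$ coordinates of $\eta_{j'}$ vanish, and the $r$ balanced units account for all of them. Each dead unit of layer $j'$ therefore has $|u_{j',i}|\asymp s^{j'-j}$. Its output is bounded, so it lies on a flat tail, and
$$\psi_{j'}'(u_{j',i})=O\big(s^{-(j'-j)}\big).\tag{8}$$

**Step 3: Position.** If $r=M$, layer $0$ is a bottleneck whose units are all balanced. Then $z$ has a finite limit, which is nonzero because $\psi_0(0)\in\Sigma$. This is the case $q=0$.

If $r<M$, let $j$ be the largest bottleneck in $\{0,\dots,d-1\}$. Lemma 2 with $E=E_j$ gives $\eta_d\neq0$ and $\rho_k\asymp s^{k-j}$ for $j\le k<d$. Hence $\|z\|=\|u_d\|\asymp s^{d-j}$.

The layers $j<k<d$ have diverging activity, so their activations have a linear tail. Since $N_j\ge M>r$, layer $j$ has a dead unit, and by Step 2 its activation has a flat tail. Thus $q=d-j\in\mathcal K$.

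**Step 4: Jacobian for $r=0$.** All units of every bottleneck are dead. The gaps $j'-j$ sum to $d$ around the cycle. By Eq. 8, the product of the norms $\|D_j\|$ over all bottlenecks is $O(s^{-d})$. The product formula in Eq. 3 gives $\|J\|=O(1)$.

**Step 5: Jacobian for $r\ge1$.** Let $j<k<j'$, and suppose $\eta_{k,i}=0$ for some $i$. We also have $\Lambda_{j'}\eta_{j'}=0$, by Step 1. By Lemma 2, $\xi_j\in E_j$ then lies in the kernel of Eq. 6, with $k'=j'$, $\Lambda'=\Lambda_{j'}$ and $\Lambda$ the projection onto unit $i$. This contradicts Lemma 1(ii). So all preactivations of layer $k$ diverge, and $\bar D_k=\Lambda_k$.

By Steps 1 and 2, the diagonal of $\bar D_{j'}$ is nonzero exactly on $T_{j'}$. Lemma 1(i) with $E=E_j^0$ now shows that
$$\bar D_{j'}V_{j'}\bar D_{j'-1}V_{j'-1}\cdots\bar D_{j+1}V_{j+1}$$
maps $\mathbb R^{T_j}$ bijectively onto $\mathbb R^{T_{j'}}$. Composing these maps around the cycle gives a matrix that restricts to a bijection of $\mathbb R^{T_j}\neq\{0\}$. It therefore has a nonzero eigenvalue.

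This matrix is a cyclic rearrangement of the product
$$\lim J/s^d=V_d\bar D_{d-1}\cdots V_1\bar D_0,$$
and so has the same nonzero eigenvalues. By continuity of the spectrum, the spectral radius and the norm of $J$ are both $\asymp s^d$. $\square$

### B.3 Proof of Theorem 1

*Proof of (a).* By Eq. 3, $n>0$ forces $|g(p)|\to\infty$. Apply Theorems 2 and 3 to $v=\pm\theta_v$.

For the Neural ODE we obtain $\|z^*(p)\|=\Theta(1)$, so $m=0$. For the RNN, $\|J\|$ diverges, so the norm and the spectral radius of $J$ are $\Theta(|g(p)|^d)$. This gives instability and $|g(p)|=\Theta(p^{n/d})$. Some $q\in\mathcal K$ occurs for an unbounded set of $p$, and hence $m=qn/d$. $\square$

*Proof of (b).* We use the Poincaré–Miranda theorem [11]: a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $i$, its $i$-th component is negative on the lower and positive on the upper face in the $i$-th coordinate.

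We first treat the RNN. Fix $q\in\mathcal K$. We construct FPs with $\|z\|\asymp l^q$ and $\|J\|\asymp l^d$ for all large $l$.

**Gates and relays.** Choose $r$, and label the layers modulo $d$, as follows.

- If $q\ge1$, put $r=1$. Layer $d-q$ is a *gate*, and layers $d-q+1,\dots,d-1$ are *relays*. Any other layer is a gate if its activation has a flat tail, and a relay otherwise.
- If $q=0$, put $r=M$. Layer $k$ is a gate if $N_k=M$ or $\psi_k$ has a flat tail, and a relay otherwise.

There is at least one gate. Every relay has a linear tail and more than $r$ units. Every gate with more than $r$ units has a flat tail.

Replacing $\psi_k(u)$ by $a\psi_k(\pm u)+b$ with $a\neq0$ amounts to an invertible linear change of $\theta$, and possibly to $z\mapsto-z$. We may therefore assume the following.

- At a relay, the right tail has slope $1$.
- At a gate $j$, $\psi_j$ maps a compact interval $I_j\not\ni0$ onto $[1,3]$, with continuous positive derivative.
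- At a gate $j$ with $N_j>r$, the left tail is flat, with some limit $c_j$.

**Reference weights.** Let $x$ denote the first $r$ outputs of layer $k$. Put $\mu=1$ if $k$ is a gate and $\mu=y_{k,r+1}$ if it is a relay. Define $v^\circ$ by
$$\hat V^\circ_{k+1}(y_k,1)=\begin{cases}(x,\ \mu,\dots,\mu)&\text{if }k+1\text{ is a relay},\\ (x-2\mu\mathbf 1,\ -\mu,\dots,-\mu)&\text{if }k+1\text{ is a gate}.\end{cases}$$
Let $\|\theta_v-v^\circ\|<\delta$, with $\delta$ small depending only on the architecture. We write $\varepsilon$ for any term of size $O(\delta)+o(1)$ as $l\to\infty$, uniformly on the box below.

**Existence.** At each gate $j$, introduce unknowns
$$t_j\in I_j^{\,r},\qquad w_j\in[c_j-1,c_j+1]^{N_j-r},$$
and set $y_j=(\psi_j(t_j),w_j)$. Propagate $y_j$ by Eq. 1 to the next gate $j'$. By induction over the intervening relays $k$,
$$u_k=l^{k-j}\big((\psi_j(t_j),1,\dots,1)+\varepsilon\big),\qquad u_{j'}=l^{j'-j}\big((\psi_j(t_j)-2\cdot\mathbf 1,-1,\dots,-1)+\varepsilon\big).\tag{9}$$
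These pieces form a FP if, at every gate $j'$,
$$u_{j',i}-t_{j',i}=0\quad(i\le r),\qquad w_{j',i}-\psi_{j'}(u_{j',i})=0\quad(i>r).\tag{10}$$

Pair the first expression with the unknown $t_{j,i}$ of the preceding gate. By Eq. 9, for large $l$ it is negative at the lower end of $I_j$ and positive at the upper end. Pair the second expression with $w_{j',i}$. It has the required signs because $\psi_{j'}(u_{j',i})\to c_{j'}$ uniformly. The Poincaré–Miranda theorem gives a solution of Eq. 10.

**Growth.** If $q\ge1$, Eq. 9 gives $\|z\|=\|u_d\|\asymp l^q$, since the second coordinate is $\pm l^q(1+\varepsilon)$. If $q=0$, then $z=t_0\in I_0^M$.

For $i\le r$, every $V_k^\circ$ maps the basis vector $e_i$ to $e_i$. The slopes at relays tend to $1$, and all $D_k$ are bounded. Hence
$$Je_i/l^d=\gamma_ie_i+\varepsilon,\qquad \gamma_i=\prod_{\text{gates }j}\psi_j'(t_{j,i}).\tag{11}$$
The $\gamma_i$ have a positive lower bound that depends only on the architecture. So $\|J\|\asymp l^d$, and $l=p^{n/d}$ realizes $(qn/d,n)$.

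**Neural ODE.** Take $q=0$ and $z=t_0$, and replace the equations $u_d-t_0=0$ in Eq. 10 by $u_d=0$. The sign conditions and Eq. 11 are unchanged. $\square$

### B.4 Proof of Proposition 1

*Proof.* We use parametric transversality [12]: if $F:S\times X\to\mathbb R^N$ is a smooth submersion, then $0$ is a regular value of $F(\sigma,\cdot)$ for almost every $\sigma\in S$.

If $R$ works for $v$, then $2R$ works for every direction within $1/(2R)$ of $v$. The exceptional set is therefore closed. By Fubini's theorem, it suffices to show that $v$ is not exceptional when $\hat V_1,\dots,\hat V_d$ are chosen successively outside null sets.

Consider sequences with $s\to\infty$, $\theta/s\to v$ and $\|z\|\to\infty$. Define subsequential limits $\xi_k$ and $\eta_k=\hat V_k\xi_{k-1}$ as in Appx. A.2. As in Appx. B.1, it is enough to show that $\eta_d\ne0$ for all such sequences.

Call a set *thin* if it is covered by countably many cones $\mathbb R_{>0}\phi(X)$, where $X$ is a manifold of dimension at most $M-1$ and $\phi$ is smooth and nowhere zero. We show inductively that all possible $\xi_k$ lie in a thin set depending only on $\hat V_1,\dots,\hat V_k$.

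For $k=0$, some coordinate $z_i$ diverges. If $\psi_0(z_i)$ diverges, the last coordinate of $\xi_0$ vanishes. Otherwise $\xi_{0,i}$ equals the last coordinate times a tail limit of $\psi_0$. So $\xi_0$ is a unit vector in one of finitely many hyperplanes of $\mathbb R^{M+1}$, and these vectors form a thin set.

For the inductive step, take a cone $\mathbb R_{>0}\phi(X)$ of layer $k-1$ and a set $Z$ of units of layer $k$. Since $\phi\ne0$, the map $(\hat V_k,x)\mapsto(\hat V_k\phi(x))_Z$ is a submersion. For almost every $\hat V_k$, and simultaneously for all $\phi$ and $Z$, its zero set in $X$ is empty or a manifold of dimension $\dim X-|Z|$. Let $X'$ be the open part of this manifold on which the remaining coordinates have prescribed nonzero signs.

Suppose $\xi_{k-1}\in\mathbb R_{>0}\phi(x)$ with $x\in X'$. Then $u_{k,i}\sim\tau(\hat V_k\phi(x))_i$ for $i\notin Z$, with a common factor $\tau\to\infty$. The direction of $((y_{k,i})_{i\notin Z},1)$ therefore tends to a unit vector $\chi(x)$, of one of two forms.

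- If all tails involved converge, $\chi$ is constant.
- Otherwise $\chi(x)$ is the normalization of the vector with entries $a_i|(\hat V_k\phi(x))_i|^\alpha$ at the units whose tail has the largest exponent $\alpha$, and $0$ elsewhere. Here $a_i$ is the coefficient of that tail.

In both cases $\chi$ is smooth on $X'$. Up to the order of coordinates, $\xi_k=(w,t\chi(x))$ with $(w,t)$ in the unit sphere $S^{|Z|}$. Since $\dim(X'\times S^{|Z|})=\dim X\le M-1$, the induction is complete.

Finally, take $k=d$ and let $Z$ contain all $M$ outputs. For almost every $\hat V_d$ the zero sets are empty, because $\dim X<M$. Thus $\eta_d\ne0$. $\square$

### B.5 Proof of Proposition 2

*Proof.* Require that $v=\theta_v$ is generic, that $A_v$ is invertible, and that all principal minors of $V_1A_v^{-1}V_2$ of order less than $M$ are nonzero. Each minor equals $1$ for $A_v=I$ and suitable $V_1=V_2^\top$. These requirements therefore exclude only a proper algebraic set. They are invariant under a common sign change, so we may take $l=s\to+\infty$.

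Suppose a sequence of FPs has $\|z\|\to\infty$, and use the notation of Appx. A.2. Dividing the FP equation by $s\rho_1$ gives
$$z/\rho_1\to-A_v^{-1}\eta_2.\tag{12}$$
Hence $\rho_1\to\infty$. It follows that $\xi_1=(\bar y,0)$ with $0\ne\bar y\in\mathbb R^{T_1}$, and $\eta_2=V_2\bar y$.

If $r_1\ge M$, Lemma 2 with $E=E_0^0$ gives $\rho_1\asymp s\|z\|$ and $\eta_2\ne0$. This contradicts Eq. 12.

If $r_1<M$, Eq. 12 gives $u_1/(s\rho_1)\to-V_1A_v^{-1}V_2\bar y$. The units in $T_1$ have $u_{1,i}=O(\rho_1)$, so this limit vanishes on $T_1$. The principal minor indexed by $T_1$ is then zero, again a contradiction.

The last assertion follows because a diverging Jacobian requires $|l|\to\infty$. $\square$

### B.6 Proof of Proposition 4

*Proof.* Use the Neural ODE construction of Appx. B.3, with $r=M$ and $l=l_{\rm dyn}$. This case does not need $M\ge2$. Layer $1$ is a gate, and $\psi_0=\mathrm{id}$ needs no normalization. Change the first reference block to $V_1^\circ=[I_M\ \ 0]^\top$ and $b_1^\circ=-\mathbf 1$.

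Drop the unknown $t_0$. Instead, define $z$ as a function of $t_1$ by solving the $M$ linear equations $u_{1,i}=t_{1,i}$, $i\le M$. Both features diverge, so
$$z=\frac{l_{\rm pos}}{l_{\rm dyn}}(\mathbf 1+\varepsilon),\qquad u_{1,i}=-l_{\rm pos}(1+\varepsilon)\quad(i>M).$$
The remaining equations satisfy the same sign conditions as before. We obtain a FP with $\|z\|\asymp p^m$. By Eq. 11, $J/p^n=\operatorname{diag}(\gamma_i)+\varepsilon$.

Now negate the last layer in both $\theta_c$ and $\theta_v$. This preserves the FPs and negates $J$. For small $\delta$ and large $p$, the symmetric part of the new Jacobian is negative definite, so the FP is asymptotically stable. The choice of $\delta$ does not depend on $m$, $n$ or $\theta_c$. $\square$

## C Necessity of the hypotheses

**Genericity.** The affine model $\dot z_1=l-z_1$, $\dot z_2=lz_1-z_2$ has the FP $(l,l^2)$ and $\|J\|\asymp l$. It realizes $(2,1)$.

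**Positive $n$ and linear growth.** Consider the Neural ODE with $d=1$, $M=3$ and $\psi_0(u)=u^\alpha$, where $\alpha$ is an odd positive integer. For almost all weights, $\det W_1(l)$ is a cubic and so has a real root $l_0$. For almost all weights, moreover, no column of $W_1(l_0)$ vanishes and $h_1(l_0)$ lies outside its range.

The FP satisfies $\psi_0(z^*)=-W_1(l)^{-1}h_1(l)$, and the right side has a pole of some order $\kappa\ge1$ at $l_0$. Taking $g(p)=l_0+p^{-\alpha m/\kappa}$ with $m>0$ gives
$$\|z^*\|\asymp p^m,\qquad \|J\|\asymp p^{(\alpha-1)m}.$$

For $\alpha=1$, almost every model realizes $(m,0)$. For $\alpha=3$, almost every model realizes $(\frac12,1)$. Thus [1, Theorem 1] is false as stated for general polynomially bounded activations. By Proposition 1, almost every Neural ODE with power-law tails can realize $m>0$ only with a bounded feature, as in this example.
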